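# One Spare Unit of Battery Replaces Any Fair Energy Lottery: Status Updates over Memoryless Channels with Harvested and Backup Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor spends one unit of energy per status update, but it collects energy in arbitrary fractions. Studies of the Age of Information (AoI) usually replace these fractions by whole units that arrive at random. We prove that this replacement errs only on the safe side once one unit of battery is added. The channel carries one update at a time, with erasures, delays and feedback that are i.i.d. across transmissions, and a paid backup source covers any energy shortfall. Take any sensor of capacity $B$ whose energy balance holds only in conditional expectation. We construct one randomized online policy for a real battery of capacity $B+1$ that matches it on every harvest sequence and in every slot: the AoI is stochastically no larger, and the expected cumulative backup consumption is no larger. No smaller addition suffices in general. For the erasure channel with instantaneous feedback, it follows that the minimax average cost over all exogenous harvests in $[0,1]$ with conditional mean at least $\lambda$ lies between the Bernoulli optima for two consecutive battery sizes. For that channel and energies on a grid, the policy is computed by one linear program per slot.

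## I. Introduction

A remote monitor is useful only while its information is fresh. Freshness is commonly measured by the Age of Information (AoI), the time since the newest delivered update was generated [2].

Keeping the AoI low takes energy. Harvested energy is free but irregular, whereas a grid connection or a primary cell is dependable but costly. Wang, Peng, Chen and Zhou [1] studied a sensor that has both supplies and transmits over an erasure channel. They showed that a threshold policy minimizes a weighted sum of the AoI and the backup cost.

Their analysis rests on an approximation that they state explicitly. One slot often yields less energy than an update needs, so they model the harvest as a Bernoulli process of whole units. In effect, a fraction of a unit is exchanged for a lottery ticket with the same mean. A designer needs to know whether the trade-off computed in this model can be achieved with the real harvest.

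Intuition points both ways. The lottery adds variance, which should make the model pessimistic. However, a fraction cannot power an update and still occupies the battery, which should make the model optimistic. The second effect is real: in Section IV, a perfectly steady harvest is strictly worse than a Bernoulli harvest with the same mean.

We show that the second effect is worth at most one unit of storage, and that this bound is tight. With one extra unit, a real sensor can match any sensor that may gamble its energy at fair odds (Theorem 1). This holds for every harvest sequence and every channel that is i.i.d. across transmissions and carries one update at a time. Up to that unit, the Bernoulli model is therefore least favorable among harvests with a given peak and conditional mean (Theorem 2), and added variability never helps an independent harvest (Theorem 3). For the channel of [1] and energies on a grid, we also give an algorithm (Theorem 4).

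Earlier work includes [3]–[7], which optimize the AoI under Poisson arrivals of whole units or full recharges. The closest comparison results concern throughput. Shaviv and Özgür [8] showed that Bernoulli recharges are the worst i.i.d. harvest for their fixed fraction policy, and Yang and Chen [9] found a maximin optimal policy. There energy is divisible and the reward is concave. Here updates are indivisible, and the value function is not convex in the battery level. Rounding a fractional schedule with one uniform offset is a known device [10], [11], but it does not address decisions that react to the random outcomes of earlier transmissions. Our proof handles these with a min–max exchange in the spirit of Topkis [12], and with averaging over one batch, an idea from inventory theory [13], [14].

## II. System Model and Problem Formulation

### A. System Model Overview

Slots are indexed by $t=0,1,\dots$, and "time $t$" means the beginning of slot $t$. The action is $a_t=1$ if the sensor generates an update and starts sending it in slot $t$, and $a_t=0$ otherwise.

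The $k$th transmission has a *mark* $(D_k,F_k,O_k)$. Here $D_k\in\{1,2,\dots\}$ is its duration, $F_k$ is a feedback symbol from a finite alphabet, and $O_k\in\{0,1\}$ indicates success. The marks are i.i.d. with a known but arbitrary joint law.

A transmission started in slot $S$ ends at time $S+D_k$. The sensor then sees $F_k$, and the update is delivered if $O_k=1$. No other transmission may start in between. The model covers perfect, noisy and absent feedback, as well as random delays.

The channel of [1] has $D_k=1$, $F_k=O_k$ and $\Pr(O_k=0)=p<1$. We call it the *basic channel*.

The *record* $s_t$ lists the actions and feedback observed up to time $t$. It lies in a finite set $\mathcal S_t$ of possible records.

### B. Age of Information

The AoI $\Delta_t$ is $t$ minus the starting slot of the latest update delivered by time $t$. If there is none, then $\Delta_t=t+1$.

For $0\le r\le t$, let $N(r,t)$ count the updates started in slot $r$ or later and delivered by time $t$. Then

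$$\mathbf 1\{\Delta_t>j\}=\big(1-N(t-j,t)\big)^+,\qquad 0\le j\le t. \tag{1}$$

### C. Description of Energy Supply

A battery of capacity $C$ starts at level $q_0=C$. Slot $t$ yields a real harvest $b_t\ge0$. An update costs one unit, and the backup supplies whatever the battery lacks:

$$e_t=(a_t-q_t)^+,\qquad x_t=(q_t-a_t)^+,\qquad q_{t+1}=\min\{x_t+b_t,\,C\}. \tag{2}$$

For integer levels, these are the dynamics of [1]. Write $Y_t=\sum_{\tau<t}e_\tau$ for the cumulative backup consumption.

The harvest is *exogenous*: it is a fixed sequence, or a process independent of the marks and of the sensor's private randomness.

### D. Problem Formulation

A policy chooses $a_t$ from $s_t$, the harvests $b_0,\dots,b_{t-1}$ and private randomness. For a nondecreasing penalty $f$ and a price $c\ge0$, its cost is

$$J_T=\frac1T\,\mathbb E\sum_{t<T}\big[f(\Delta_t)+c\,e_t\big],\qquad J_\infty=\limsup_{T\to\infty}J_T .$$

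Let $J_T^*(b,C)$ be the infimum over policies for harvest process $b$ and capacity $C$. The objective of [1] has $f(\Delta)=\Delta$, and $c$ is the product of its weighting factor and its energy price.

**Definition.** A *relaxed sensor* of capacity $B\ge0$ follows the rules above, except for the last equation in (2). Its variables carry hats. After seeing $\hat s_{t+1}$ and $b_t$, it uses fresh randomness to draw its next level $\hat q_{t+1}\in[0,B]$ from any distribution with

$$\text{mean}\ \le\ \hat x_t+b_t. \tag{3}$$

This distribution and the sensor's actions may depend measurably on everything it has seen or drawn so far.

A relaxed sensor may thus take any fair gamble with its energy. Exchanging $b_t\in[0,1]$ for a whole unit with probability $b_t$ is one example. We ask how much storage a real sensor needs to do equally well.

## III. Policy Analysis

Throughout this section, $C=B+1$. We first introduce a family of value functions, and then use it to compare the two sensors one slot at a time.

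### A. Markov Decision Process Formulation

A *test problem at time $t$* is the following finite decision problem.

- **Scenario.** A random scenario with finitely many values is drawn independently of the marks. It specifies a horizon $T\ge t$, a slot $r\le T$, a convex function $\varphi:\mathbb R\to\mathbb R$ and a nonnegative price. It also specifies an initial harvest and the harvests of slots $t,\dots,T-1$.
- **State.** The sensor starts with record $s\in\mathcal S_t$ and level $y\in[0,C]$. The initial harvest is added, up to $C$, and (2) applies afterwards. Earlier marks have their conditional law given $s$.
- **Strategies.** The scenario is revealed gradually, through a fixed refining sequence of partitions, one for each slot. An action depends only on the record and on the part revealed so far.
- **Cost.** The sensor pays $\varphi(N(r,T))$, plus the price times $\sum_{\tau=t}^{T-1}e_\tau$.

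Let $W(s,y)$ be the minimum expected cost and $\gamma$ the mean price. Denote by $\mathcal K_t$ the set of all pairs $(W,\gamma)$ obtained in this way.

### B. Structure Analysis

The first lemma collects the elementary properties of this family.

**Lemma 1.**

(a) $\mathcal K_t$ is convex. It contains $(0,1)$. It also contains $(w,0)$, where $w(s,y)=\mathbb E[\varphi(N(r,t))\mid s]$, for every $r\le t$ and convex $\varphi$.

(b) If $(W,\gamma)\in\mathcal K_t$ and $y\le y'$, then $0\le W(s,y)-W(s,y')\le\gamma(y'-y)$.

(c) If $(W,\gamma)\in\mathcal K_t$, $\beta\ge0$ and $G(s,y)=W(s,\min\{y+\beta,C\})$, then $(G,\gamma)\in\mathcal K_t$.

(d) If $(G,\gamma)\in\mathcal K_{t+1}$, then $(V,\gamma)\in\mathcal K_t$, where

$$V(s,y)=\min_a\Big\{\gamma(a-y)^++\mathbb E\big[G(s',(y-a)^+)\mid s,a\big]\Big\}. \tag{4}$$

Here $a$ ranges over the actions allowed at $s$, and $s'$ is the next record.

*Proof.* See Appendix A. ∎

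The function $W(s,\cdot)$ need not be convex, because energy can be useless until it nearly adds up to a unit. The key fact is that *whole* units still have diminishing returns, from every real starting level.

**Lemma 2.** For $(W,\gamma)\in\mathcal K_t$, the difference $W(s,y+1)-W(s,y)$ is nondecreasing in $y\in[0,C-1]$. Consequently, for $U$ uniform on $[0,1)$, the function

$$\overline W(s,y)=\mathbb E\,W(s,\min\{y+U,C\})$$

is convex and nonincreasing in $y\ge0$.

*Proof.* See Appendix B. ∎

We can now prove the main result.

**Theorem 1.** Fix a channel as in Section II-A and a relaxed sensor of capacity $B\ge0$. There is a policy for a real battery of capacity $B+1$ such that, for every harvest sequence, all $0\le r\le t$ and every convex $\varphi$,

$$\mathbb E\,\varphi(N(r,t))\le\mathbb E\,\varphi(\hat N(r,t)),\qquad \mathbb E\,Y_t\le\mathbb E\,\hat Y_t. \tag{5}$$

In particular,

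$$\Pr(\Delta_t>j)\le\Pr(\hat\Delta_t>j)\qquad\text{for all }t,j. \tag{6}$$

Hence this one policy has $J_T\le\hat J_T$ for all nondecreasing $f$, all $c\ge0$ and all $T\le\infty$.

*Proof.* Fix a harvest sequence. Let $U$ be uniform on $[0,1)$ and independent of everything else. We construct decision rules that maintain

$$\mathbb E\big[W(s_t,q_t)+\gamma Y_t\big]\le\mathbb E\big[W(\hat s_t,\hat q_t+U)+\gamma\hat Y_t\big]\quad\text{for all }(W,\gamma)\in\mathcal K_t. \tag{7}$$

At $t=0$ this follows from Lemma 1(b), since $q_0=B+1\ge\hat q_0+U$. Suppose it holds at time $t$.

**Step 1: a rule for each test function.** A decision rule is a vector $\alpha\in[0,1]^{\mathcal S_t}$ of transmission probabilities that vanishes wherever the channel is busy. For $(G,\gamma)\in\mathcal K_{t+1}$, set

$$\Phi(\alpha;G,\gamma)=\mathbb E_\alpha\big[G(s_{t+1},x_t)+\gamma Y_{t+1}\big]-\mathbb E\big[G(\hat s_{t+1},\hat x_t+U)+\gamma\hat Y_{t+1}\big]. \tag{8}$$

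This quantity depends on the harvest only through $b_0,\dots,b_{t-1}$.

Given these harvests, $q_t$ is a function of $s_t$. So we may let $\alpha$ choose a minimizer of (4) at $(s_t,q_t)$. By Lemma 1(d) and (7), the first expectation in (8) is then

$$\begin{aligned}
\mathbb E\big[V(s_t,q_t)+\gamma Y_t\big]
&\le\mathbb E\big[V(\hat s_t,\hat q_t+U)+\gamma\hat Y_t\big]\\
&\le\mathbb E\big[\gamma(\hat a_t-\hat q_t-U)^++G\big(\hat s_{t+1},(\hat q_t+U-\hat a_t)^+\big)+\gamma\hat Y_t\big].
\end{aligned}$$

The second inequality inserts $\hat a_t$ into (4). This is valid because $\hat a_t$ and $\hat q_t$ depend on the marks only through $\hat s_t$. Moreover,

$$(\hat x_t+U)-(\hat q_t+U-\hat a_t)^+=\hat e_t-(\hat a_t-\hat q_t-U)^+\ge0 .$$

Lemma 1(b) now gives $\Phi(\alpha;G,\gamma)\le0$.

**Step 2: one rule for all test functions.** The function $\Phi$ is affine in $\alpha$ and linear in $(G,\gamma)$. Take finitely many members of $\mathcal K_{t+1}$. By convexity of $\mathcal K_{t+1}$, Step 1 applies to each of their convex combinations. Von Neumann's minimax theorem therefore gives one $\alpha$ with $\Phi\le0$ for all of them. By compactness, the convex set

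$$\{\alpha:\ \Phi(\alpha;G,\gamma)\le0\ \text{ for all }(G,\gamma)\in\mathcal K_{t+1}\} \tag{9}$$

is nonempty. In slot $t$, the sensor uses the point of least Euclidean norm in this set.

This rule is a Borel function of $b_0,\dots,b_{t-1}$. Indeed, by Lemma 1(b), $\mathcal K_{t+1}$ lies in a separable space of continuous functions, so countably many constraints define (9). The least-norm point for the first $m$ constraints is Borel, and it converges to the chosen rule as $m\to\infty$.

**Step 3: the harvest.** Let $(W,\gamma)\in\mathcal K_{t+1}$. By Lemma 1(c), the inequality in (9) applies to $G(s,y)=W(s,\min\{y+b_t,C\})$, whatever the value of $b_t$. Thus

$$\begin{aligned}
\mathbb E\big[W(s_{t+1},q_{t+1})+\gamma Y_{t+1}\big]
&\le\mathbb E\big[\overline W(\hat s_{t+1},\hat x_t+b_t)+\gamma\hat Y_{t+1}\big]\\
&\le\mathbb E\big[\overline W(\hat s_{t+1},\hat q_{t+1})+\gamma\hat Y_{t+1}\big].
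\end{aligned}$$

The last inequality follows from (3), Lemma 2 and Jensen's inequality. Since $\hat q_{t+1}+U\le C$, this is (7) at time $t+1$.

Finally, the pairs in Lemma 1(a) turn (7) into (5), and (1) gives (6). ∎

Two special cases show the scope of the theorem.

- **No backup.** If the relaxed sensor never uses the backup, then almost surely neither does the real one. Sensors powered by harvesting alone are therefore covered.
- **Several sources.** Suppose that $m$ sources share the sensor, feedback is perfect, and the oldest source is always served. Exactly $(m-N(t-j,t))^+$ sources then have age above $j$, and no service order gives fewer. So (5) also controls the sum of a common nondecreasing penalty over the sources.

### C. Comparison of Harvest Models

Fix an integer $M\ge1$ and $\lambda\in(0,M]$. Let $\mathcal P$ be the class of exogenous harvest processes with

$$\mathbb E\big[\min\{b_t,M\}\mid b_0,\dots,b_{t-1}\big]\ge\lambda\qquad\text{for all }t. \tag{10}$$

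Its members may be fractional, dependent and nonstationary.

In the *Bernoulli model*, each slot independently yields $M$ units with probability $\lambda/M$, and nothing otherwise. The model of [1] is the case $M=1$.

**Theorem 2.** Let $B\ge1$ be an integer.

(a) Fix a channel as in Section II-A and a policy $\pi$ of capacity $B$ for the Bernoulli model. One policy of capacity $B+1$ satisfies (5) and (6) for every process in $\mathcal P$ with equality in (10). Here the hatted quantities are those of $\pi$ in the Bernoulli model.

(b) Take the basic channel and $f(\Delta)=\Delta$. Let $g_B$ be the optimal long-run cost of the Bernoulli model with capacity $B$. One policy of capacity $B+1$ has $J_T\le g_B$ for every $T\le\infty$ and every process in $\mathcal P$. Hence, over policies of capacity $B+1$,

$$g_{B+1}\ \le\ \inf_{\text{policies}}\ \sup_{b\in\mathcal P}\ J_\infty\ \le\ g_B. \tag{11}$$

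*Proof.* Let the relaxed sensor draw $\hat b_t=M$ with probability $\min\{b_t,M\}/M$, and $\hat b_t=0$ otherwise. It sets $\hat q_{t+1}=\min\{\hat x_t+\hat b_t,B\}$ and runs $\pi$ on these arrivals. Condition (3) holds.

(a) Under equality in (10), the $\hat b_t$ are i.i.d. as in the Bernoulli model, and they are independent of the marks. Average Theorem 1 over $b$.

(b) We choose $\pi$ by the vanishing discount method [15]. Let $V_\rho$ be the optimal $\rho$-discounted cost of the Bernoulli model. Copying decisions shows that $V_\rho$ is nondecreasing in $\Delta$. With (14) in Appendix A, it also gives

$$0\le V_\rho(\Delta,q)-V_\rho(\Delta,q')\le c(q'-q)\qquad\text{for }q\le q'.$$

Always transmitting bounds $(1-\rho)V_\rho(1,B)$ uniformly in $\rho$. For each state, transmitting until the first success likewise bounds the nonnegative difference $V_\rho(\Delta,q)-V_\rho(1,B)$.

Along a subsequence $\rho\uparrow1$, these quantities converge to limits $g$ and $h(\Delta,q)$. Each state has finitely many successors, so

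$$g+h(\Delta,q)=\min_a\big\{\Delta+c(a-q)^++\mathbb E\,h(\Delta',q')\big\},$$

where $(\Delta',q')$ is the next state. Here $h\ge0$, $h(1,B)=0$, and $h$ is nonincreasing in $q$. Also $g\le g_B$, because the upper limit of Abel means is at most that of Cesàro means.

Let $\pi$ attain the minimum. For $b\in\mathcal P$, the event $\hat b_t=M$ has conditional probability at least $\lambda/M$, given the past and the channel outcome in slot $t$. Monotonicity of $h$ gives

$$\mathbb E\big[\hat\Delta_t+c\hat e_t+h(\hat\Delta_{t+1},\hat q_{t+1})\big]\le g+\mathbb E\,h(\hat\Delta_t,\hat q_t).$$

Summing over $t$ yields $\hat J_T\le g_B$, and Theorem 1 passes this bound to the real sensor. The lower bound in (11) holds because the Bernoulli model belongs to $\mathcal P$. ∎

Part (a) transfers every point of the Bernoulli trade-off between age and backup energy, together with its age tail probabilities. The same method compares other pairs of harvests.

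**Theorem 3.** Fix a channel as in Section II-A, a real $B\ge0$, a nondecreasing $f$, a price $c\ge0$ and $T\le\infty$. Then

$$J_T^*(b,B+1)\le J_T^*(b',B)$$

in each of the following cases.

(a) Each of $b$ and $b'$ has independent integrable entries, and $\mathbb E\psi(b_t)\ge\mathbb E\psi(b'_t)$ for all $t$ and all nondecreasing concave $\psi$.

(b) $b_t\equiv\lambda$, and $\mathbb E[b'_t\mid b'_0,\dots,b'_{t-1}]\le\lambda$ for all $t$.

*Proof.* In case (a), Strassen's theorem [16] states that the assumed inequalities give a coupling with $\mathbb E[b'_t\mid b_t]\le b_t$. Let the relaxed sensor draw $\hat b_t$ from the conditional law of $b'_t$ given $b_t$. In case (b), let it draw $\hat b_t$ from the conditional law of $b'_t$ given its earlier draws.

Set $\hat b_t=0$ whenever the chosen law has mean above $b_t$, an event of probability zero. In both cases $\hat b$ has the law of $b'$. Any policy of capacity $B$ run on $\hat b$ is a relaxed sensor, so Theorem 1 applies. ∎

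In the setting of Theorem 2(b), every harvest with values in $[0,M]$ and conditional mean exactly $\lambda$ therefore satisfies

$$J_\infty^*(\text{constant }\lambda,\,B+2)\ \le\ J_\infty^*(b,B+1)\ \le\ g_B .$$

### D. Computing the Policy

The set (9) is defined by infinitely many constraints. For the basic channel, a polyhedral family can replace them. Assume that $B$ is an integer, and that all harvests and relaxed levels lie on the grid $\frac1n\mathbb Z$.

Let $\gamma\ge0$, and let $W$ be defined for ages $1,\dots,t+1$ and grid levels in $[0,C]$. Extend it to the whole grid by

$$W(\Delta,y)=W(\Delta,\min\{y^+,C\})+\gamma(-y)^+, \tag{12}$$

and write

$$\Gamma W(\Delta,y)=W(\Delta,y)-pW(\Delta,y-1)-(1-p)W(1,y-1).$$

Let $\mathcal L_t$ consist of the pairs $(W,\gamma)$ whose extension satisfies:

- **(L1)** $0\le W(\Delta,y)-W(\Delta,y')\le\gamma(y'-y)$ for $y\le y'$;
- **(L2)** $W(\Delta+1,y)-W(\Delta,y)$ is nonincreasing in $y$;
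- **(L3)** $\Gamma W$ is nondecreasing in $\Delta$ and in $y$.

Monotonicity in $\Delta$ in (L3) is the $p$-weighted inequality of [1, Lemma 2].

**Lemma 3.** The set $\mathcal L_t$ is a polyhedral cone $\{v:H_tv\ge0\}$, where the matrix $H_t$ has $O((t+1)nC)$ rows and columns. Lemmas 1 and 2 hold for $\mathcal L_t$ on the grid, with three changes: the record is replaced by the age, $w$ is any nondecreasing function of the age, and $U$ is uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$.

*Proof.* See Appendix C. ∎

**Algorithm 1: Online matching of a relaxed sensor.** In each slot $t$:

1. From the observed harvests and the earlier rules, update the laws of $(\Delta_t,q_t)$ and $(\hat\Delta_t,\hat q_t,\hat a_t)$, and the means of $Y_t$ and $\hat Y_t$.
2. With ages in place of records, write (8) as $\phi(\alpha)^{\mathsf T}v$, where $v=(G,\gamma)$. The vector $\phi(\alpha)$ is affine in the probabilities $\alpha(\Delta,q)$.
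3. Find $0\le\alpha\le1$ and $\mu\ge0$ with $\phi(\alpha)+H_{t+1}^{\mathsf T}\mu=0$.
4. Transmit with probability $\alpha(\Delta_t,q_t)$.

**Theorem 4.** For the basic channel under the grid assumptions above, Step 3 is always feasible. It is a linear program with $O((t+1)nC)$ variables and constraints. On every grid-valued harvest sequence, the resulting policy satisfies (6) and $\mathbb EY_t\le\mathbb E\hat Y_t$.

*Proof.* By Lemma 3, the proof of Theorem 1 applies with $\mathcal L_t$ in place of $\mathcal K_t$ and rules indexed by $(\Delta,q)$. Any point of (9) preserves (7). By Farkas' lemma, $\alpha$ lies in (9) exactly when some $\mu$ satisfies Step 3. ∎

For the stationary policy in Theorem 2(b), Step 1 is a single Markov transition. Algorithm 1 thus attains the guarantee $g_B$ for all grid-valued processes in $\mathcal P$ without knowing their law.

## IV. Tightness and a Numerical Example

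We now show that no fraction of the extra unit can be saved in general.

**Theorem 5.** Take the basic channel and $f(\Delta)=\Delta$. Let $B\ge1$ be an integer, and let $0\le\theta<1$, $p<1-\theta$ and $c>1/(1-p)$. There are harvests $b,b'$ as in Theorem 3(a) with

$$J^*_\infty(b,B+\theta)>J^*_\infty(b',B).$$

For $B=1$, the harvest $b$ is constant and $b'$ is Bernoulli with the same mean.

Thus $B+1$ cannot be lowered in Theorems 1 and 3 for any integer $B\ge1$, or in Theorem 2 for $B=1$.

*Proof.* Choose $\eta>0$ so small that

$$\kappa:=\max\{\theta+2\eta,\ 1/c\}<(1-p)(1-\eta).$$

Divide time into blocks of $B$ slots, with energy harvested only in the last slot of each block. Under $b$ the amount is $B-\eta$. Under $b'$ it is independently $B-1$ with probability $\eta$, and $B$ otherwise. Jensen's inequality gives the condition of Theorem 3(a).

Every policy satisfies

$$\mathbb E\Delta_{t+1}=1+p\,\mathbb E\Delta_t+(1-p)\,\mathbb E[\Delta_t(1-a_t)]. \tag{13}$$

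**Case 1: harvest $b'$, capacity $B$.** Transmit whenever the battery is nonempty. No backup is used. Slots are idle independently, each with probability at most $\eta$, so $\mathbb E\Delta_t\le1/((1-p)(1-\eta))$. Only the last slot of a block can be idle, and this event is independent of the age in that slot. Averaging (13) gives

$$J^*_\infty(b',B)\le\frac1{1-p}+\frac{\eta}{B(1-p)(1-\eta)}.$$

**Case 2: harvest $b$, capacity $B+\theta$.** Under any policy, each block starts at a level in $[B-\eta,B+\theta]$. Suppose a block has $i$ idle slots and uses backup energy $z$. The level rises over the block by at most $z-\eta$ if $i=0$, and by at most $\theta+\eta$ otherwise.

In both cases the rise is at most $z+(\theta+2\eta)i-\eta$, which is at most $\kappa(i+cz)-\eta$. Since the level is bounded, the sum of $i+cz$ over $m$ blocks is at least $m\eta/\kappa-O(1)$.

By (13) and $\Delta_t\ge1$, we have $\mathbb E\Delta_t\ge\ell_t$, where

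$$\ell_0=1,\qquad \ell_{t+1}=1+p\ell_t+(1-p)\Pr(a_t=0).$$

The sequence $\ell_t$ is bounded. Summing its recursion gives

$$\sum_{t<T}\ell_t=\frac T{1-p}+\sum_{t<T}\Pr(a_t=0)+O(1).$$

Therefore

$$J^*_\infty(b,B+\theta)\ge\frac1{1-p}+\frac\eta{B\kappa},$$

which exceeds the bound in Case 1. ∎

As an illustration, take $p=0.2$ and $c=20$, values used in the simulations of [1], and a mean harvest of $0.9$ per slot. The first two rows below come from this proof with $\eta=0.1$, and the third from Theorem 2.

| Harvest | Capacity | Optimal long-run cost |
|---|---|---|
| Bernoulli | 1 | at most 1.39 |
| Constant | 1 | at least 1.75 |
| Any process in $\mathcal P$, with $M=1$ | 2 | at most 1.39 |

## V. Conclusion

Over channels that are i.i.d. across transmissions and carry one update at a time, one spare unit of battery is at least as valuable as any fair energy lottery. No smaller amount has this property in general. A designer can therefore size the battery in the Bernoulli model, add one unit, and achieve the predicted age and backup consumption under any exogenous harvest with the same peak and conditional mean.

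The policy that does so is randomized and uses the measured harvests. We do not claim that the Bernoulli threshold rule has the same guarantee when run unchanged. Whether an equally simple rule does remains open.

## Appendix

In Appendices A and B, the initial harvest of a test problem is treated as the harvest of an extra idle slot.

### A. Proof of Lemma 1

We first show that buying early or discarding energy never saves backup energy. Fix the actions and harvests from some slot $t_0$ on. Call a sequence $(\tilde q_\tau,\tilde e_\tau)$ an *account* if

$$\tilde e_\tau\ge0,\qquad \tilde x_\tau:=\tilde q_\tau-a_\tau+\tilde e_\tau\ge0,\qquad \tilde q_{\tau+1}\le\min\{\tilde x_\tau+b_\tau,C\}.$$

If $\tilde q_{t_0}\le q_{t_0}+\delta$ with $\delta\ge0$, then the dynamics (2) satisfy

$$\sum_{\tau=t_0}^{T-1}e_\tau\le\delta+\sum_{\tau=t_0}^{T-1}\tilde e_\tau\qquad\text{for every }T\ge t_0. \tag{14}$$

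To see this, let $d_T$ be the right side minus the left side. We show by induction that $d_\tau\ge(\tilde q_\tau-q_\tau)^+$. This holds at $t_0$.

Since $x_\tau=q_\tau-a_\tau+e_\tau$, the induction hypothesis gives $d_{\tau+1}\ge\tilde x_\tau-x_\tau$. If $e_\tau=0$, then $d_{\tau+1}\ge d_\tau\ge0$. If $e_\tau>0$, then $x_\tau=0$ and $d_{\tau+1}\ge\tilde x_\tau\ge0$. Hence

$$d_{\tau+1}\ge(\tilde x_\tau-x_\tau)^+\ge(\tilde q_{\tau+1}-q_{\tau+1})^+,$$

which proves (14).

(a) To mix two test problems, select one at random and reveal the selection immediately. The two listed pairs arise from problems with $T=t$.

(b) A fixed strategy takes the same actions from levels $y$ and $y'$, and each of the two battery trajectories is an account. Apply (14) with $\delta=0$ in one direction and $\delta=y'-y$ in the other. Then multiply by the price, take expectations and minimize over strategies.

(c) Add $\beta$ to the initial harvest.

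(d) Prepend slot $t$ to the problem defining $G$, and reveal nothing in that slot. Use the old initial harvest as the harvest of slot $t$, and set the new initial harvest to zero. Equation (4) is the dynamic programming equation of this problem. ∎

### B. Proof of Lemma 2

Fix a test problem, a record $s$, and levels $0\le y\le y'\le C-1$. We must show that

$$W(s,y')+W(s,y+1)\le W(s,y)+W(s,y'+1). \tag{15}$$

Let $\sigma$ be optimal from level $y$, and let $\sigma'$ be optimal from level $y'+1$.

**Step 1: a shifted coupling.** Number the new transmissions of $\sigma$ by $1,2,\dots$, and those of $\sigma'$ by $0,1,\dots$. Give transmissions with the same number the same mark. The two systems also share the scenario and the marks of transmissions started before time $t$.

Let $S_k$ and $S'_k$ be the starting slots, with value $\infty$ for a transmission that is never made. Define an *early* and a *late* schedule:

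$$S^E_k=\min\{S_k,S'_k\}\quad(k\ge1),$$

$$S^L_0=S'_0,\qquad S^L_k=\max\{S_k,S'_k\}\quad(k\ge1).$$

Both inherit the constraint that transmission $k+1$ starts at least $D_k$ slots after transmission $k$. Both also wait for any transmission in progress at time $t$.

Each schedule can be followed causally. Whether $S_k\le\tau$, and whether $S'_k\le\tau$, is determined by the scenario information at slot $\tau$ and the durations and feedback of the transmissions preceding number $k$. A sensor whose channel is free and whose next number is $k$ knows these data. The one exception is mark $0$ for the early schedule, which the sensor draws privately. It can therefore transmit exactly when its schedule prescribes.

We run the early schedule from level $y'$ and the late schedule from level $y+1$.

Let $X_\tau$ be the last number started before slot $\tau$, and $Z_\tau$ the last number ended by time $\tau$. If there is none, use $0$ for $\sigma$ and the early schedule, and $-1$ for $\sigma'$ and the late schedule. Then

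$$(X^E,Z^E)=\max\{(X,Z),(X',Z')\},\qquad (X^L,Z^L)=\min\{(X,Z),(X',Z')\} \tag{16}$$

componentwise.

**Step 2: deliveries.** Put $r^*=\max\{r,t\}$, $i=X_{r^*}$ and $j=Z_T$, and define $i',j'$ in the same way. Then

$$N(r,T)=n_0+\sum_{i<k\le j}O_k .$$

The term $n_0$ comes from transmissions started before time $t$, so it is common to all four systems.

If $(i-i')(j-j')\ge0$, then (16) only permutes the pairs $(i,j)$ and $(i',j')$. The total $\varphi$-cost is unchanged.

Otherwise, exchanging the names if necessary, we have $i<i'$ and $j>j'$. We claim that $i'\le j'$. If not, the primed system starts transmission $i'$ before slot $r^*$ and has not ended it by time $T$. Then $j'=i'-1$, so $i<i'\le j$. The other system thus starts the same transmission later and ends it by time $T$. This is impossible, because the duration is the same in both.

So $i<i'\le j'<j$. Write

$$n_1=\sum_{i<k\le i'}O_k,\qquad n_2=n_0+\sum_{i'<k\le j'}O_k,\qquad n_3=\sum_{j'<k\le j}O_k .$$

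The original counts are $n_1+n_2+n_3$ and $n_2$. The new counts are $n_2+n_3$ and $n_1+n_2$. By convexity, the total $\varphi$-cost does not increase.

**Step 3: energy.** In each original system, put $R_\tau=q_\tau+X_\tau$ and $P_\tau=R_\tau+e_\tau$. The dynamics (2) imply

$$R_\tau\le P_\tau,\qquad X_{\tau+1}\le P_\tau,\qquad R_{\tau+1}\le P_\tau+b_\tau,\qquad R_{\tau+1}\le X_{\tau+1}+C .$$

Each inequality compares two variables up to a constant shared by both systems. So it also holds for their componentwise maximum $(R^E,P^E,X^E)$ and their componentwise minimum $(R^L,P^L,X^L)$.

It follows that $(R^E-X^E,\,P^E-R^E)$ is an account for the early schedule, and similarly for the late one. Initially $(R,X)=(y,0)$ and $(R',X')=(y',-1)$. The two accounts therefore start at levels $y'$ and $y+1$, as required.

A maximum and a minimum add up to the sum of their arguments, so the purchases of the two accounts in slot $\tau$ add up to $e_\tau+e'_\tau$. By (14), the two new systems together use no more backup energy than the two original ones.

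Steps 2 and 3 hold on every sample path, and private randomization cannot beat the minimum defining $W$. Taking expectations proves (15).

**Step 4: convexity.** By Lemma 1(b), $W(s,\cdot)$ is continuous and nonincreasing. So $\overline W(s,\cdot)$ has the continuous nonpositive derivative

$$W(s,\min\{y+1,C\})-W(s,\min\{y,C\}).$$

This derivative is nondecreasing on $[0,C-1]$ by (15). It is nondecreasing on $[C-1,\infty)$ because its first term is constant there. ∎

### C. Proof of Lemma 3

Conditions (L1)–(L3) are linear in $(W,\gamma)$. By (12), they need only be checked at neighboring ages and neighboring grid points of $[0,C+1]$. This gives the matrix $H_t$. Parts (a) and (b) of Lemma 1 follow directly from the definition.

**Restriction.** Suppose a function satisfies (L1)–(L3) on the whole grid. We show that its restriction to $[0,C]$, extended again by (12), does too. Conditions (L1) and (L2) are immediate.

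Put $k(y)=\min\{y^+,C\}$, and let $d(y)=W(\Delta+1,y)-W(\Delta,y)$ for the original function. Since $k(y-1)\ge k(y)-1$, conditions (L3) and (L2) give

$$d(k(y))\ge p\,d(k(y)-1)\ge p\,d(k(y-1)).$$

This is (L3) in $\Delta$ for the new function. For monotonicity of $\Gamma W$ in $y$, there are three ranges.

- On $[1,C]$, the function $\Gamma W$ is unchanged.
- For $y\ge C$, its first term is constant and the subtracted terms are nonincreasing.
- For $y\le1$, the subtracted terms contribute slope $+\gamma$, while the first term has slope at least $-\gamma$.

Translation in $y$ also preserves (L1)–(L3), so Lemma 1(c) follows.

**Minimization.** For $(G,\gamma)\in\mathcal L_{t+1}$, the function in (4) is the restriction of $V=\min\{Q_0,Q_1\}$, where

$$Q_0(\Delta,y)=G(\Delta+1,y),\qquad Q_1(\Delta,y)=pG(\Delta+1,y-1)+(1-p)G(1,y-1).$$

The difference $A(\Delta,y)=Q_0-Q_1=\Gamma G(\Delta+1,y)$ is nondecreasing in both variables. Condition (L1) passes to the minimum.

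For (L2), set

$$u_a(y)=Q_a(\Delta+1,y)-Q_a(\Delta,y),$$

$$z(y)=u_0(y)-A(\Delta+1,y)=u_1(y)-A(\Delta,y).$$

The functions $u_0$, $u_1$ and $z$ are nonincreasing, and $u_1\le u_0$. Checking the three possible sign patterns of $A(\Delta,y)\le A(\Delta+1,y)$ gives

$$V(\Delta+1,y)-V(\Delta,y)=\max\{u_1(y),\min\{u_0(y),z(y)\}\},$$

which is nonincreasing in $y$.

For (L3), substitute $V=Q_0-A^+$ to obtain

$$\begin{aligned}\Gamma V(\Delta,y)={}&\min\{A(\Delta,y),0\}+pA^+(\Delta,y-1)+(1-p)A^+(1,y-1)\\&-(1-p)\big[G(2,y-1)-G(1,y-1)\big].\end{aligned}$$

Each of the four terms, taken with its sign, is nondecreasing in both variables. This proves Lemma 1(d).

**Whole units.** For $(W,\gamma)\in\mathcal L_t$,

$$W(\Delta,y+1)-W(\Delta,y)=\Gamma W(\Delta,y+1)-(1-p)\big[W(\Delta,y)-W(1,y)\big].$$

The right side is nondecreasing in $y$ by (L2) and (L3). For $y\ge0$, the left side equals $n[\overline W(\Delta,y+\frac1n)-\overline W(\Delta,y)]$, and it is nonpositive by (L1). Hence the piecewise linear interpolation of $\overline W(\Delta,\cdot)$ is convex and nonincreasing. ∎
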